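# Trained Random Forests Can Determine Your Dataset and Still Hide It

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that reconstructing a dataset from a random forest is intractable even when the forest comes from the standard greedy training algorithm, determines the dataset uniquely, and only a slight advantage over coin flipping is required. Ferry, Fukasawa, Pascal and Vidal (2024) established NP-completeness of exact reconstruction using hand-built forests without bagging. We construct datasets with $M$ binary attributes on which a trained forest of polynomially many trees has, with overwhelming probability, the training set as its only maximum-likelihood reconstruction. Nevertheless, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time attack guarantees reconstruction error $1/2-M^{-\delta}$ on them, even with inverse-polynomial probability, for some constant $\delta>0$. The result holds with or without bagging, for Gini or entropy splits with square-root feature sampling, and for every depth limit from two upward, including none. Both the constant $1/2$ and the depth two are optimal. Injective one-way functions give the same conclusion on average.

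## 1. Introduction

Random forests (RFs) are often trained on personal records and then shared, together with the class counts stored in their nodes. Ferry et al. (2024a) showed experimentally that a constraint programming solver can recover most or all of a training set from this information. They formalized the task as the *dataset reconstruction problem* (DRP), with a maximum-likelihood version (MLDRP) for bagging, and proved that DRP is NP-complete.

That theorem does not settle the difficulty of an actual attack. Its forests have a single class and contain empty leaves, so greedy training never produces them. A trained forest could be much easier, because every greedy split is a further clue about the data. The proof also leaves out bagging, and it says nothing about recovering 90% of the data instead of all of it.

In this work, we study forests obtained by running the training algorithm with its own randomness. We use the likelihood objective and the error measure of Ferry et al. (2024a). Our contributions are:

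- A hardness theorem for trained forests, with or without bagging, that holds for any polynomial number of trees.
- A proof that, with enough trees, these forests determine their training set exactly. The obstacle is therefore purely computational.
- Optimal inapproximability. Error $1/2-M^{-\delta}$ is hard to reach, while random guessing gives $1/2$. Outside a vanishing fraction of the dataset, even one example is hard to approximate.
- An average-case version, and a polynomial algorithm for depth one, which shows that the depth requirement is tight.

## 2. Technical Background

**Datasets.** A dataset is a multiset of $N$ examples, each with a vector in $\{0,1\}^M$ and a class in $\{0,1\}$. Running times are measured in $N$, $M$ and the size of the forest. The *reconstruction error* between two datasets is the fraction of the $NM$ attribute values on which they differ, minimized over all matchings of their examples.

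**Training RFs.** We use the algorithm of Breiman (2001), following its `scikit-learn` form (Pedregosa et al., 2011) in exact arithmetic. The $T$ trees are grown independently. Without bagging, every example has weight one. With bagging, its weight is the number of times it occurs in $N$ uniform draws with replacement.

A node is a leaf if all its weight belongs to one class, if it has depth $d_{\max}$, or if no attribute splits it into two children of positive weight. Otherwise, a fresh uniform ordering of the attributes is drawn. The candidates are the attributes in the first $m$ positions that split the node; if there are none, the scan continues until one is found. The algorithm selects the candidate that minimizes
$$\sum_{\text{children}} (\text{weight of the child})\cdot I(\text{proportion of class 0 in the child}),$$
with ties going to the earliest.

The impurity $I$ can be any strictly concave function with $I(0)=I(1)=0$, such as Gini or entropy. The number $m=m(M)$ can be any efficiently computable function with
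$$M^{\gamma}\le m\le M^{1-\gamma}$$
for some fixed $\gamma>0$ and all large $M$. This includes the default $m=\lfloor\sqrt M\rfloor$. The released forest consists of the splits and the weight of each class in each node.

**Tools.** Circuits have gates of fan-in two and one output. The size of a circuit is its number of inputs plus gates. Besides standard tail inequalities, we use three published results.

*Fact 1 (Valiant & Vazirani, 1986).* Suppose a randomized polynomial-time algorithm finds, with inverse-polynomial probability, the satisfying assignment of every circuit that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

*Fact 2 (Guruswami & Sudan, 2000; Guruswami & Rudra, 2008).* There are polynomial-time computable maps $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^L$, with $L=\mathrm{poly}(n)$, and a polynomial-time algorithm that, given $z\in\{0,1\}^L$, lists every $w$ for which $\mathrm{Enc}(w)$ is within relative Hamming distance $1/2-1/n$ of $z$.

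*Fact 3 (Jogdeo & Samuels, 1968).* If $Z\sim\mathrm{Bin}(N,k/N)$ for an integer $0<k<N$, then $\Pr(Z<k)+\zeta\Pr(Z=k)=1/2$ for some $\zeta\in[1/3,2/3]$.

## 3. Related Works

Reconstruction from a single decision tree was studied by Gambs et al. (2012) and extended to other interpretable models by Ferry et al. (2024b). More recently, Gorgé et al. (2026) attacked differentially private forests, and Kuboyama (2026) recovered the targets of boosted trees when the attributes are known. Vidal & Ferry (2026) survey the optimization-based attacks.

Deciding whether prescribed counts are consistent is NP-hard in many settings. These include pairwise intersections of sets (Chvátal, 1980), three-way tables (Irving & Jerrum, 1994), itemset frequencies (Mielikäinen, 2003; Calders, 2004) and marginals of multisets (Atserias & Kolaitis, 2021). Ullman & Vadhan (2011) proved cryptographic hardness of generating private synthetic data that preserves two-way marginals. In these works, the counts are not selected by a learning algorithm that sees the data.

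The closest result is the NP-completeness theorem of Ferry et al. (2024a), from which Gorgé et al. (2026) derive hardness for noisy counts. We know of no earlier hardness result for reconstruction from trained forests. Our proof borrows three ideas. Adding dummy examples to make counts independent of a solution appears in Ferry et al. (2024a). Hiding a solution by its symmetries is the idea of the zero-knowledge proof for 3-coloring (Goldreich et al., 1991). Using list decoding to recover a witness from a weak approximation is due to Kumar & Sivakumar (1999). The new difficulty is to make a randomized greedy learner verify the entire dataset while disclosing nothing that was not already computable.

## 4. Illustrative Example

Suppose every class-0 example is the all-ones vector. Each split then has a pure 0-child, and the learner prefers the attribute that sends the least class-1 weight to the 1-child. In particular, it prefers an attribute that sends none.

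Take the path $u$–$v$–$w$ and a proper coloring $\sigma$ with values in $\mathbb Z_3$. For each shift $g\in\mathbb Z_3$, create a class-1 example whose attribute $(x,c)$ indicates whether $\sigma(x)+g=c$. Table 1 shows three attributes for two colorings.

*Table 1. Values of the attributes $(u,0),(v,0),(w,0)$.*

| Example | Class | $\sigma=(0,1,0)$ | $\sigma=(0,1,2)$ |
|---|---|---|---|
| $g=0$ | 1 | 1 0 1 | 1 0 0 |
| $g=1$ | 1 | 0 0 0 | 0 0 1 |
| $g=2$ | 1 | 0 1 0 | 0 1 0 |
| all ones | 0 | 1 1 1 | 1 1 1 |
| steering | 1 | 1 0 1 | 1 0 1 |

Ignore the last row for now. A tree that tests $(u,0)$ and then $(v,0)$ certifies that no class-1 example gives color 0 to both ends of the edge $uv$. Its counts are the same for both colorings. However, the learner may also test $(w,0)$ after $(u,0)$. This split is perfect exactly when $\sigma(u)\ne\sigma(w)$, so it leaks the coloring.

The last row repairs this, since the split on $(w,0)$ is then never perfect. Our construction uses such *steering examples* to control all the choices of the learner, with margins that survive bagging.

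## 5. Hardness Result

We first recall the problems of Ferry et al. (2024a). A *cell* of a tree is a pair consisting of a leaf and a class. Let $\mathcal B$ be a set of allowed multiplicities. A solution of DRP is a dataset of $N$ examples, with a multiplicity $b_{tk}\in\mathcal B$ for each tree $t$ and example $k$, such that the multiplicities of the examples in each cell add up to its released count.

Without bagging, $\mathcal B=\{1\}$. With bagging, we allow any $\{0,1,2\}\subseteq\mathcal B\subseteq\{0,\dots,N\}$, which covers both choices made by Ferry et al. MLDRP asks for a solution maximizing
$$\sum_{t,k}\log p_{b_{tk}},\qquad p_b=\binom Nb N^{-b}\left(1-\tfrac1N\right)^{N-b}.$$

**Theorem 5.1.** *Fix a training procedure as in Section 2, with or without bagging, and with $2\le d_{\max}\le\infty$. There are a constant $\delta>0$ and a polynomial-time algorithm that maps a circuit $\varphi$ of size $n$ and a satisfying assignment $w$ to a dataset $D(\varphi,w)$. Its dimensions $N,M\ge n$ depend only on $\varphi$, and at least $(1-1/n)N$ of its examples are designated as secret.*

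*Suppose that $n$ is large and that $w$ is the only satisfying assignment. Let $\mathcal T$ be a forest of $T$ trees trained on $D(\varphi,w)$.*

*(a) If $T\ge NM^4$, then with probability at least $1-(T+1)2^{-n}$, the training set is the only dataset that solves DRP (without bagging), or the only one that solves MLDRP optimally (with bagging).*

*(b) For every $T$, the distribution of $\mathcal T$ can be sampled from $\varphi$ alone in time $\mathrm{poly}(n,T)$, up to total variation distance $T2^{-n}$.*

*(c) Let $T=T(N,M)$ be polynomially bounded and efficiently computable. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time attack, even one that is given $\varphi$, achieves either of the following with inverse-polynomial probability on all these datasets:*

- *a reconstruction error of at most $1/2-M^{-\delta}$;*
- *a list of vectors, one of which is within relative Hamming distance $1/2-M^{-\delta}$ of some secret example.*

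*Proof.* We give the construction here and verify it in Appendix A.

**Constraints.** Extend $\varphi$ with gates that compute $\mathrm{Enc}$ of its input, padded with zeros to length $n$. For each wire $u$, introduce three Boolean variables $u_1,u_2,u_3$, where $u_p$ has *position* $p$. A constraint $C$ consists of one variable in each position and a set $\Gamma_C\subseteq\{0,1\}^3$ of allowed values. We use:

- for each wire $u$, the constraint $u_1=u_2=u_3$;
- for each gate with inputs $u,u'$ and output $u''$, its truth table on $(u_1,u'_2,u''_3)$;
- for the output wire $o$ of $\varphi$, the constraint $(o_1,o_2,o_3)=(1,1,1)$.

The solutions $\sigma$ of this system correspond bijectively to the satisfying assignments of $\varphi$. For $g\in\{0,1\}^3$, let $\sigma^g$ be obtained by adding $g_p$, modulo two, to every variable in position $p$.

**Columns.** Each attribute will be a copy of a *column*. For $j\in\{3,\dots,7\}$, put $H_j=\{1,2,j\}$. For a solution $\sigma$ and each of the 56 pairs $(g,h)\in\{0,1\}^3\times\{1,\dots,7\}$, Table 2 defines a vector $x(\sigma,g,h)$ on the *main columns*.

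*Table 2. Main columns.*

| Column | One for each | Equals 1 in $x(\sigma,g,h)$ when |
|---|---|---|
| bit $X_{v,\beta}$ | variable $v$ and $\beta\in\{0,1\}$ | $\sigma^g(v)=\beta$ |
| state $A_{C,\alpha}$ | constraint $C$ and $\alpha\in\{0,1\}^3$ | $\sigma^g$ assigns $\alpha$ to $C$ |
| reference $R_{g',h'}$ | pair $(g',h')$ | $(g,h)=(g',h')$ |
| probe $P_{X,j}$ | bit column $X$ and $j\in\{3,\dots,7\}$ | $h\in H_j$ |

The bit, state and reference columns are the *core* columns. They are partitioned into *blocks*: the two bit columns of a variable, the eight states of a constraint, and the 56 references. The following pairs of columns *conflict*:

- (C1) two distinct columns in the same block;
- (C2) $A_{C,\alpha}$ and $X_{v,\beta}$, if $v$ is the variable of $C$ in position $p$ and $\beta\ne\alpha_p$;
- (C3) $R_{g,h}$ and $A_{C,\alpha}$, if $\alpha\oplus g\notin\Gamma_C$;
- (C4) $R_{g,h}$ and $X_{o_1,g_1}$;
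- (C5) $R_{g,h}$ and $P_{X,j}$, if $h\notin H_j$.

No vector $x(\sigma,g,h)$ equals 1 on two conflicting columns. By (C1), (C2) and (C4), every core column conflicts with some bit column.

**Steering sets.** List the following sets of main columns as $S_1,\dots,S_E$.

- *Kind 0:* each pair of distinct non-conflicting core columns, together with all probes that conflict with neither.
- *Kind 1:* each core column, together with all probes that do not conflict with it.
- *Kind 2:* each probe alone.
- *Kind 3:* each pair $\{X,P_{X,j}\}$, together with all probes $P_{X',j'}$ for which $X'\ne X$.

None of these sets contains a conflict. Put $\Lambda=E^2+1$ and
$$\lambda_e=\begin{cases}e\Lambda^k&\text{if $S_e$ has kind $k\le2$},\\ \Lambda^3+e&\text{if $S_e$ has kind 3}.\end{cases}$$
These numbers are distinct, and their sum is less than $\Lambda^4$. Add one *tag* column $Y_e$ for each $e$. Let $J$ be the total number of columns.

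**Examples.** Put
$$N_0=1+\sum_e\lambda_e+56n\Lambda^4,\qquad U=2nN_0,\qquad Q=n\Lambda^4U.$$
Let $\sigma$ be the solution corresponding to $w$. The dataset has $N=N_0U$ examples:

- $U$ examples of class 0, equal to 1 on every column;
- for each $e$, $\lambda_eU$ *steering* examples of class 1, equal to 1 exactly on $S_e\cup\{Y_e\}$;
- for each $(g,h)$, $Q$ *secret* examples of class 1, equal to $x(\sigma,g,h)$ and to 0 on all tags.

At most $\Lambda^4U\le N/n$ examples are not secret.

**Attributes.** Put $K=(nJ)^{\lceil2/\gamma\rceil}$. Let $y_1,\dots,y_L$ be the position-1 variables of the wires that carry the codeword. Each column $X_{y_i,1}$ gets $nJK$ copies, called *code attributes*. Every other bit column gets $K$ copies. All remaining columns are called *rare* and get one copy each. Thus
$$nJK\le M\le nJ^2K,\qquad M^\gamma\ge n^2J^2, \tag{1}$$
and all but at most $JK\le M/n$ attributes are code attributes. Every parameter is polynomial in $n$.

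**Conclusion.** Part (b) is Claim A.2 and part (a) is Claim A.4. We deduce part (c).

Choose $\delta$ so that $M^{-\delta}\ge3/n$ for large $n$. Either kind of success yields a vector within relative distance $1/2-2/n$ of a secret example. For the list this is immediate. A reconstruction containing no such vector has error greater than $(1-1/n)(1/2-2/n)>1/2-3/n$.

On the code attributes, such a vector is within relative distance $1/2-1/n$ of the secret example, since $(1-1/n)(1/2-1/n)>1/2-2/n$. The code attributes form $nJK$ words of length $L$. In a secret example, these words all equal $\mathrm{Enc}(w)$ or all equal its complement. Hence some word of the vector, or its complement, is within relative distance $1/2-1/n$ of $\mathrm{Enc}(w)$.

Now let a uniquely satisfiable circuit $\varphi$ be given. Sample a forest using (b) and run the attack. Apply Fact 2 to every word of every output vector and to its complement, and test the resulting assignments on $\varphi$. This finds $w$ with probability at least $1/\mathrm{poly}(n)-T2^{-n}$. Fact 1 gives $\mathsf{NP}=\mathsf{RP}$. ∎

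The constant $1/2$ is optimal, because uniform random bits have error at most $1/2$ with probability at least $1/2$. Depth two is also optimal. Appendix B solves both problems in polynomial time at depth one, so any dataset determined as in (a) is then easy to recover.

Since the reduction works circuit by circuit, it also gives average-case hardness.

**Corollary 5.2.** *If injective one-way functions exist, there is an efficiently samplable distribution of datasets for which (a) holds, and on which every polynomial-time attack achieves the goals in (c) with only negligible probability.*

*Proof.* Let $F$ be such a function. Draw $w$ uniformly, let $\varphi$ test whether $F$ maps its input to the value $F(w)$, and output $D(\varphi,w)$. The circuit is uniquely satisfiable and is computable from $F(w)$. The reduction above turns an attack with non-negligible success into an inverter for $F$. ∎

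The construction also recovers the theorem of Ferry et al. (2024a) and extends it to bagging under deterministic reductions. Without bagging, hardness at depth two is essentially known from the work on pairwise counts cited in Section 3.

**Corollary 5.3.** *For trees of depth two with three nonempty leaves, DRP without bagging is NP-complete and MLDRP with bagging is NP-hard.*

*Proof.* Given any circuit $\varphi$, take $d_{\max}=2$ and output one tree of each shape with its nominal counts, as defined in Appendix A. By Claims A.1 and A.3, there is a solution with all multiplicities equal to one exactly when $\varphi$ is satisfiable. With bagging, these are precisely the solutions for which the nonnegative cost in the proof of Claim A.4 is zero. Finally, a DRP solution can be checked in polynomial time. ∎

## 6. Discussion and Conclusions

A trained forest can specify its training set completely while no efficient attack predicts that set noticeably better than chance. Greedy splits, feature sampling, bagging and polynomially many trees do not remove this gap. A general efficient attack is therefore impossible unless $\mathsf{NP}=\mathsf{RP}$, and an explanation of the empirical success of reconstruction must use properties of the data or of its scale.

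The result has limits. Our datasets are artificial, with repeated examples, repeated attributes and unbalanced classes. Hardness holds for every polynomial number of trees, but uniqueness is proved only for many trees. The theorem does not cover $m=\Theta(M)$ or $m=O(\log M)$. As in Ferry et al. (2024a), the attacker sees the splits and counts but not the bootstrap draws or their seed. It would be useful to settle the other ranges of $m$, and to find natural conditions on the data under which reconstruction is provably efficient.

## Impact Statement

These lower bounds do not show that releasing a forest trained on real personal data is safe. The published attacks remain effective on such data. Our results do show that an efficient privacy audit can fail on a model that determines every training record.

## Appendix A. Proof of Hardness (Theorem 5.1)

We first describe the trees that training will produce, using only $\varphi$.

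For a set $\pi$ of columns, let $s(\pi)$ be the number of steering examples equal to 1 on all of $\pi$. Then $s(\pi)<Q$. We write $\pi f$ for $\pi\cup\{f\}$ and omit braces around singletons.

Consider the branch of a tree that always takes the 1-child. Describe a node on it by the set $\pi$ of columns tested above it. Starting from $\nu(\emptyset)=56Q+s(\emptyset)$, we define the *admissible* columns $f$ at $\pi$, their values $\nu(\pi f)$, and an admissible bit column called the *pivot*.

1. **At the root.** The pivot is a bit column $X$ minimizing $s(X)$. The pivot and all rare columns are admissible. We set $\nu(f)=\kappa Q+s(f)$, where $\kappa=28,24,7,1,0$ for a bit, probe, state, reference or tag column, respectively.

2. **At $\pi=\{P_{X,j}\}$.** The pivot is $X$. The pivot and all state, reference and tag columns are admissible. We set $\nu(\pi f)=\kappa Q+s(\pi f)$. Here $\kappa=12$ for $X$, $\kappa=3$ for a state, $\kappa=1$ for a reference $R_{g,h}$ with $h\in H_j$, and $\kappa=0$ otherwise.

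3. **At $\pi=\{f_0\}$ or $\{P,f_0\}$, where $P$ is a probe and $f_0$ is not.** A column $f$ is admissible if $s(\pi f)=0$, and then $\nu(\pi f)=0$. If $f_0$ is a core column, the pivot is a bit column conflicting with it. If $f_0=Y_e$, the pivot is a bit column outside $S_e$, which exists by (C1).

A *shape* is a sequence of attributes obtained by starting at the root and appending copies of admissible columns until $\nu=0$ or the length is $d_{\max}$. Every shape has length two or three, and $\nu$ strictly decreases along it.

A shape with nodes $\pi_0=\emptyset,\dots,\pi_\ell$ defines a tree in which every 0-child is a leaf. Its *nominal counts* are as follows. The $i$-th 0-child has $\nu(\pi_{i-1})-\nu(\pi_i)$ examples of class 1 and none of class 0. The last 1-child has $\nu(\pi_\ell)$ examples of class 1 and $U$ of class 0. These counts are multiples of $U$ and sum to $N$.

All of this is computable in polynomial time, whether or not $\varphi$ is satisfiable. When $w$ satisfies $\varphi$, let $\mu(\pi)$ be the number of class-1 examples of $D=D(\varphi,w)$ equal to 1 on all of $\pi$. It is also a multiple of $U$.

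**Claim A.1.** *Let $\pi$ be an internal node of a shape, with pivot $X$.*

*(i) Every admissible $f$ has $\mu(\pi f)=\nu(\pi f)$. Hence $D$ has the nominal counts on every shape.*

*(ii) A column $f$ is admissible if and only if $\mu(\pi f)\le\mu(\pi X)$. No bit column has a smaller value than $X$.*

*(iii) Two distinct admissible columns have the same value only if that value is zero.*

*Proof.* For a set $\rho$ of main columns, the definition of the weights gives
$$s(\rho)/U=c_0+c_1\Lambda+c_2\Lambda^2+c_3\Lambda^3.$$
Among the steering sets that contain $\rho$, the number $c_3$ counts those of kind 3. The numbers $c_1$ and $c_2$ are the sums of the indices of those of kinds 1 and 2, and $c_0$ is the sum of the indices of those of kinds 0 and 3. Each is at most $E^2<\Lambda$, so they are the base-$\Lambda$ digits of $s(\rho)/U$.

*Case 1.* By Table 2, $\kappa$ is the number of pairs $(g,h)$ on which the column equals 1. This proves (i), and shows that every rare column has a smaller value than every bit column.

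It remains to show that all values are distinct. The tags have distinct values $\lambda_eU<Q$. A main column $f$ has value at least $Q$, with remainder $s(f)$ modulo $Q$. Core columns have $c_2=0$ and distinct digits $c_1$. Probes have distinct nonzero digits $c_2$. This proves (ii) and (iii).

*Case 2.* Again $\kappa$ counts the relevant pairs $(g,h)$, which proves (i). Every bit column $X'$ has value $12Q+s(\pi X')$. States, references and tags have values below $4Q$. Probes have values at least $16Q$, since $|H_j\cap H_{j'}|\ge2$.

Five sets of kind 3 contain a given bit column $X'$. All five contain $P_{X,j}$ if $X'\ne X$, and exactly one does if $X'=X$. The leading digit $c_3$ thus makes $X$ the unique minimizer among the bit columns. This proves (ii).

Tags of positive value have distinct values below $Q$. A core column of positive value does not conflict with $P_{X,j}$. Its value is then at least $Q$, and its digit $c_1$ is the index of its own set of kind 1. This proves (iii).

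*Case 3.* It suffices to show that $s(\pi f)=0$ implies $\mu(\pi f)=0$. Suppose a secret example equals 1 on $\pi f$. Then $\pi f$ contains no tag and no conflict, and it has one or two core columns. It is therefore contained in a steering set of kind 1 or 0, so $s(\pi f)>0$. ∎

We now define the *simulator*. At each node it draws a uniform ordering of the attributes. Among the admissible attributes in the first $m$ positions, it selects the earliest one minimizing $\nu(\pi f)$. If there is none, it selects the earliest admissible attribute overall. This produces a shape.

Without bagging, the simulator outputs the nominal counts. With bagging, it outputs multinomial counts with $N$ trials, where the probability of a cell is its nominal count divided by $N$. Different trees are simulated independently. We treat uniform draws from a finite range as exact; fair coins implement them with arbitrarily small exponential error.

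**Claim A.2.** *For large $n$, a trained tree and a simulated tree can be coupled so that, with probability at least $1-2^{-n}$, they are equal and every count is at most twice its nominal value. Moreover, the simulator produces each shape with probability at least $(2M)^{-3}$.*

*Proof.* Use the same orderings for both trees. Obtain the simulated counts by sending the weighted training sample through the simulated shape. The shape is independent of the sample, so Claim A.1(i) shows that these counts have the required distribution.

Let $\hat\mu(\rho)$ be the weighted version of $\mu(\rho)$. By Hoeffding's inequality,
$$\Pr\big(|\hat\mu(\rho)-\mu(\rho)|\ge U/2\big)\le2e^{-U^2/(2N)}=2e^{-n}.$$
By (1), the first $m$ positions of an ordering miss all copies of the pivot with probability at most $(1-K/M)^m\le e^{-n}$. Thus, except with probability $(2(J+1)^3+3)e^{-n}<2^{-n}$, both of the following hold:

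- $|\hat\mu(\rho)-\mu(\rho)|<U/2$ for every set $\rho$ of at most three columns;
- at every internal node of the simulated shape, a copy of the pivot is in the first $m$ positions.

Assume this event. Strict inequalities between values of $\mu$ then carry over to $\hat\mu$, and $\hat\mu(\rho)=0$ exactly when $\mu(\rho)=0$. The weight $\omega=N-\hat\mu(\emptyset)$ of class 0 is positive.

Consider a split on $f$ at a node $\pi$. Its 0-child is pure, so its score is
$$\omega\,\frac{I(p)}p,\qquad p=\frac{\omega}{\omega+\hat\mu(\pi f)}.$$
Since $I$ is strictly concave and $I(0)=0$, the ratio $I(p)/p$ is strictly decreasing. The score is therefore strictly increasing in $\hat\mu(\pi f)$.

Every admissible attribute splits the node, because $\nu$ strictly decreases. Since the pivot is a candidate, Claim A.1(ii) shows that the learner selects an admissible attribute. By (iii), ties between admissible attributes occur only for copies of one column or at value zero, and these remain exact ties under $\hat\mu$. The learner thus makes the same choice as the simulator. Both stop when $\mu(\pi)=0$ or at depth $d_{\max}$, so the trees are equal.

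Each count differs from its nominal value by less than $U$. A nonzero nominal count is at least $U$, and a cell of nominal count zero is empty. This gives the factor two.

Finally, fix an admissible attribute. By (ii), the simulator selects it if it comes first and the next $m-1$ attributes are all copies of bit columns. There are at most $J$ rare attributes, so this has probability at least
$$\frac1M\Big(1-\frac{mJ}M\Big)\ge\frac{1-JM^{-\gamma}}M\ge\frac1{2M}.$$
A shape requires at most three selections. ∎

**Claim A.3.** *Let $\varphi$ be any circuit, and let $D'$ be a dataset with the nominal counts on every shape. Then $\varphi$ is satisfiable. If $w$ is its only satisfying assignment, then $D'=D(\varphi,w)$.*

*Proof.* Every attribute occurs in some shape: a rare attribute at the root, and a copy of a bit column $X$ below $P_{X,3}$. The $U$ examples of class 0 lie in the last 1-child of every shape, so they are all-ones vectors.

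From now on, consider only the class-1 examples of $D'$. The top two levels of the shapes give three facts.

- (F1) Each rare column $f$ equals 1 on exactly $\nu(f)$ examples.
- (F2) If $f$ is a state, reference or tag column and $s(\{f,f'\})=0$, then no example equals 1 on both $f$ and a copy of $f'$. This applies in particular when $f$ and $f'$ conflict.
- (F3) For each copy $a$ of a bit column $X$ and each $j$, exactly $12Q+s(\{P_{X,j},X\})$ examples equal 1 on both $P_{X,j}$ and $a$.

*Tags.* By (F1) and (F2), each example has at most one tag, and exactly $\lambda_eU$ examples have tag $Y_e$. These examples equal 0 on all copies of main columns outside $S_e$. There remain $56Q$ untagged examples.

*States and references.* Fix a block of states or the block of references. By (F1), its columns contain $56Q+\sum_f s(f)$ ones, where $f$ ranges over the block. The tagged examples contribute at most $\sum_f s(f)$. By (C1), the untagged examples contribute at most $56Q$. Both bounds must be attained.

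Thus an example with tag $Y_e$ agrees with $S_e$ on these blocks. Each untagged example has exactly one reference $(g,h)$ and exactly one state $\alpha_C$ for every constraint $C$. By (F1), each pair $(g,h)$ occurs in exactly $Q$ untagged examples.

*Probes.* The column $P_{X,j}$ contains $24Q+s(P_{X,j})$ ones. The tagged examples contribute at most $s(P_{X,j})$. By (C5), only the $24Q$ untagged examples with $h\in H_j$ can contribute the rest. So all of these equal 1 on the probe, and an example with tag $Y_e$ agrees with $S_e$ on it.

*Bits.* Fix a variable $v$ in position $p$, a constraint $C$ containing it, and an index $j$. Take any copies $a_0$ of $X_{v,0}$ and $a_1$ of $X_{v,1}$. Let $W$ consist of the $24Q$ untagged examples with $h\in H_j$.

The tagged examples contribute at most the second term in (F3). Hence each $a_\beta$ equals 1 on at least $12Q$ members of $W$. By (C2), it can do so only where $(\alpha_C)_p=\beta$. These two subsets partition $W$, so equality holds throughout.

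It follows that, on $W$, $a_\beta=1$ exactly when $(\alpha_C)_p=\beta$. Since the sets $H_j$ cover $\{1,\dots,7\}$, this holds for all untagged examples.

Equality also shows that an example with tag $Y_e$ equals 1 on every copy of $X$ whenever $\{P_{X,j},X\}\subseteq S_e$. Every steering set containing $X$ contains some $P_{X,j}$. For kind 3 this holds by definition. For kinds 0 and 1, the set has at most one reference $R_{g,h}$, and we can choose $j$ with $h\in H_j$. The tagged examples are therefore exactly the steering examples.

*Solutions.* Take an untagged example with reference $(g,h)$. Its bit attributes define an assignment $\tau$ that gives each constraint $C$ the value $\alpha_C$. By (C3), $\alpha_C\oplus g\in\Gamma_C$ for every $C$. Hence $\sigma=\tau^g$ is a solution, and the example equals $x(\sigma,g,h)$. Since every $(g,h)$ occurs $Q$ times, both assertions follow. ∎

**Claim A.4.** *Part (a) of Theorem 5.1 holds.*

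*Proof.* Couple all the trees as in Claim A.2. This fails with probability at most $T2^{-n}$.

There are at most $8M^3$ shapes, and each has expected frequency at least $NM/8$ in the simulated forest. By Chernoff's bound, every shape occurs at least $NM/16$ times, except with probability $8M^3e^{-NM/64}$. Without bagging, Claim A.3 now finishes the proof.

With bagging, we show that the nominal counts are the unique empirical medians, and that the likelihood objective selects these medians.

*Medians.* Condition on the simulated shapes. Fix a shape that occurs $r\ge NM/16$ times, and one of its cells, with nominal count $k$. The observed counts $Z_1,\dots,Z_r$ are independent with law $\mathrm{Bin}(N,k/N)$. If $k=0$, they are all zero.

Otherwise $0<k<N$. By Chebyshev's inequality, the at most $3\sqrt N$ integers within $\sqrt N$ of $k$ carry probability at least $3/4$. Since $k$ is the mode, $\Pr(Z_1=k)\ge1/(4\sqrt N)$. Fact 3 gives
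$$\max\{\Pr(Z_1<k),\Pr(Z_1>k)\}\le\frac12-\frac1{12\sqrt N}.$$
By Hoeffding's inequality, except with probability $2e^{-r/(72N)}\le2e^{-M/1152}$, fewer than half of the observations lie below $k$ and fewer than half lie above it. In that case,
$$k\text{ is the unique minimizer of }x\mapsto\sum_{i=1}^r|Z_i-x|. \tag{2}$$

A shape has at most eight cells, and $M\ge n^2$. So for large $n$, with probability at least $1-2^{-n}$, every shape occurs and (2) holds in all its cells. Assume this event and the success of the coupling.

*Likelihood.* Put $\psi(b)=b\log N-\log\binom Nb$, so that
$$\log p_b=-\psi(b)+(N-b)\log(1-1/N).$$
The multiplicities in each tree sum to $N$. MLDRP therefore minimizes the *cost* $\sum_{t,k}\psi(b_{tk})$.

We have $\psi(0)=\psi(1)=0$, and the increments
$$\psi(b+1)-\psi(b)=\log\frac{N(b+1)}{N-b}$$
are strictly increasing. With $\theta=\psi(2)>0$, this gives $\psi(b)\ge\theta(b-1)_+$, with equality for $b\le2$.

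Consider a solution with dataset $D'$. For a cell $c$ of tree $t$, let $Z_{tc}$ be the released count and let $k_{tc}(D')$ be the number of examples of $D'$ in the cell. The cost within this cell is at least $\theta(Z_{tc}-k_{tc}(D'))_+$. Both kinds of counts sum to $N$ in each tree, so the total cost is at least
$$\Delta(D')=\frac\theta2\sum_{t,c}|Z_{tc}-k_{tc}(D')|.$$

The training set $D$ attains the cost $\Delta(D)$. In a cell with $Z_{tc}\le k_{tc}(D)$, use multiplicities 0 and 1. In any other cell, use multiplicities 1 and 2, which is possible because $Z_{tc}\le2k_{tc}(D)$.

If $D'\ne D$, Claim A.3 shows that $D'$ misses the nominal count in some cell of some shape. Grouping the trees by shape and applying (2) gives $\Delta(D')>\Delta(D)$. Thus $D$ is the only optimal dataset. ∎

## Appendix B. Forests of Depth One

**Claim B.1.** *For two classes and trees of depth at most one, DRP and MLDRP can be solved in polynomial time.*

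*Proof.* Try all $N+1$ possible pairs of class sizes. Once these are fixed, the cell sizes of a tree that splits on attribute $a$ depend only on how many examples of each class have $a=1$. These numbers can be chosen independently for different attributes and classes. The cell sizes of a tree without a split are already fixed.

For a cell containing $k$ examples and having released count $Z$, dynamic programming over $k$ and $Z$ finds multiplicities in $\mathcal B$ that sum to $Z$ and maximize the product of the corresponding $p_b$, or reports that none exist. All the numbers involved are rationals of polynomial length.

For each attribute and class, try every possible number of ones, and keep a feasible choice with the largest product over the trees that split on this attribute. Multiplying these products, together with those of the trees without a split, gives the optimum for the chosen class sizes. The best class sizes give an optimal solution. ∎
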